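# Optimal learning machines for many quantum templates with known or unknown overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum system is in one of $m$ equally likely pure states. A machine has to name the state after receiving $n$ copies of each of them, without a shared reference frame. For $m=2$ it is known that telling the machine the overlap of the states does not help. We ask what the overlaps are worth for larger $m$. For Haar-random states in dimension $d$ we find the optimal success probability as $m\to\infty$: it is a Marchenko–Pastur functional of $m/D$, with $D=d(n+1)/(d+n)$. The worst-case loss with respect to a complete description of the states is of order $\min\{1,\sqrt{m/n}\}$, whether or not the overlaps are known. Nevertheless the overlaps help for every $m\ge3$, and they can raise the success probability from order $n/m$ to order $\sqrt{n/m}$. No choice of overlaps allows more. When $n$ is proportional to $m$, the success probability is at most $(64/9\pi^2+o(1))\sqrt{n/m}$, and the constant is optimal.

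## I. Introduction

In supervised learning, a rule for labelling new data is inferred from labelled examples. If the data are quantum states, the examples cannot be read out or copied. A machine that receives finitely many of them therefore does worse than one that is given their classical description. The basic model of this situation is programmable discrimination, in which a test system must be matched to one of several templates, each supplied in $n$ copies [1], [2].

The case of two templates is well understood. The minimum error is known for random pure states in any dimension [3] and for mixed qubits [4], and the asymptotic excess risk for qubits was studied in [5]. Fanizza, Mari and Giovannetti [6] considered machines that also receive partial classical information. For two pure templates of known overlap, they found that the error does not depend on the dimension and that the same measurement is optimal for every overlap. The review [7] describes these results and proposes worst-case versions of such problems as a further direction. The solutions we know of for more than two templates concern unambiguous identification from one copy of each [8], [9].

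Here we ask whether the overlaps remain useless when there are $m$ templates, and which overlaps make learning easiest. We find that in large dimension the number of classes takes over the role of the dimension, so that the relevant parameter is $m/n$. If $n\gg m$, a single machine is nearly optimal for all templates. If $n\ll m$, every machine fails for all templates. In this second regime orthogonal templates are far from being the easiest, and knowledge of the overlaps can change the order of magnitude of the success probability.

The curve that we obtain for random templates was introduced by Montanaro [10], as a lower bound for discriminating *known* random states. Free probability for sums of transpositions goes back to Biane [11]. Our proofs adapt the leave-one-out resolvent method of random matrix theory [12] to noncommuting entries. The converse bounds use a Cauchy–Schwarz step like that of Barnum and Knill [13].

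Section II defines the model. Section III treats three scenarios in Secs. III-A to III-C, and compares machines for different overlaps in Sec. III-D. Conclusions are in Sec. IV, and three longer calculations are in the Appendix.

## II. The model

Let $\psi_1,\dots,\psi_m\in\mathbb C^d$ be unit vectors, $m\ge2$, with Gram matrix $G_{ij}=\langle\psi_i|\psi_j\rangle$. Register $A_j$ holds $n\ge1$ copies of $\psi_j$, so the $N=mn$ training systems are in the state $\Omega=\bigotimes_j\psi_j^{\otimes n}$. The test system $X$ is in the state $\psi_i$, with $i$ uniformly random. Writing $\Omega v$ for $\Omega\otimes v$, a POVM $M=\{M_i\}$ succeeds with probability

$$\frac1m\sum_i\langle\Omega\psi_i|M_i|\Omega\psi_i\rangle. \tag{1}$$

The lack of a reference frame is modelled by rotating all templates by the same Haar-random unitary $U$. We may then assume that the $M_i$ commute with $U^{\otimes(N+1)}$. By Schur–Weyl duality they are linear combinations of permutations.

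Accordingly, a *machine* is a list of $m$ positive elements of the group algebra of $S_{N+1}$ that sum to the identity. It defines a POVM in every dimension. Every invariant POVM arises in this way, because the kernel of the permutation representation is a direct summand of the algebra and can be assigned to any outcome.

The expectation of a permutation in $\Omega\psi_i$ is a product of entries of $G$. Thus (1) is a polynomial $P(M,G)$ in these entries, with coefficients bounded uniformly in $M$, and we may realize $G$ in any convenient dimension. This extends the dimension independence found in [6]; a related reduction appears in [9].

Let $P_\infty(G)$ be the optimal success probability given a complete description of the templates, and put

$$P_n(G)=\max_M P(M,G),\qquad Q_n(d)=\max_M\mathbb E_d\,P(M,G). \tag{2}$$

Here $\mathbb E_d$ averages over independent Haar-random templates in $\mathbb C^d$. The machine attaining $P_n(G)$ knows the overlaps, while the one attaining $Q_n(d)$ does not. We have $P_n(G)\le P_\infty(G)$, since the operators $\langle\Omega|M_i|\Omega\rangle$ form a POVM on $X$. As $d\to\infty$ random templates become orthogonal, so $Q_n(\infty):=\lim_dQ_n(d)=P_n(\mathbb 1)$.

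We will need the Marchenko–Pastur law $\nu_y$, $y>0$ [14]. It has an atom $\max\{1-y,0\}$ at zero and density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\lambda)$ between $\lambda_\pm=(1\pm\sqrt y)^2$. Define

$$F(y)=\Big(\frac1y\int\sqrt\lambda\,d\nu_y\Big)^2,\qquad\text{so that}\quad F(1)=\frac{64}{9\pi^2}\approx0.72. \tag{3}$$

We study three scenarios:

- i) the templates are Haar random, or mutually orthogonal;
- ii) the overlaps maximize the excess error $P_\infty(G)-P_n(G)$;
- iii) the overlaps maximize the success probability $P_n(G)$.

## III. Derivation

We start with two bounds that hold for all templates. Let $\Gamma=n\sum_j|\psi_j\rangle\langle\psi_j|$, which has trace $N$. Enlarge the space by a unit vector $f$ orthogonal to it. For a unit vector $v\perp f$ define

$$L_v=\sum_b|v\rangle\langle f|_b,\qquad \hat N_v=\sum_b|v\rangle\langle v|_b,$$

where $b$ runs over all $N+1$ systems. These operators commute with permutations, and $\Omega v=L_v\,\Omega f$.

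The operator $L_v$ maps vectors with one $f$ and $l$ copies of $v$ to vectors with no $f$ and $l+1$ copies of $v$. On the latter, $L_vL_v^\dagger=\hat N_v$. Hence $L_v^\dagger L_v\le\hat N_v+1$ in the sector with one $f$.

Now let $M_1,\dots,M_k$ be positive elements of the group algebra with sum at most $1$. Let $v_1,\dots,v_k$ be unit vectors with $\langle v_i|\Gamma|v_i\rangle\le\sigma$. We claim that

$$\sum_{i=1}^k\langle\Omega v_i|M_i|\Omega v_i\rangle\le1+\ln k+2\sigma. \tag{4}$$

We may assume $\sum_iM_i=1$. The $i$-th term equals $\|L_{v_i}M_i^{1/2}\Omega f\|^2$, which is at most $\langle\Omega f|M_i(\hat N_{v_i}+1)|\Omega f\rangle$. Measure $M$ on $\Omega f$ and, on outcome $i$, measure $\hat N_{v_i}$ with result $l$. Then

$$\mathbb E\,e^{l}\le\sum_i\langle\Omega f|e^{\hat N_{v_i}}|\Omega f\rangle\le k\,e^{(e-1)\sigma},$$

and Jensen's inequality gives (4).

If instead the unit vectors $v_i$ lie in a subspace of dimension $r$, taking the trace of $\langle\Omega|M_i|\Omega\rangle$ over that subspace gives

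$$\sum_i\langle\Omega v_i|M_i|\Omega v_i\rangle\le r. \tag{5}$$

The square root of the left side of (4) or (5) is a seminorm of the list $(v_i)$. We can therefore combine these bounds by the triangle inequality.

### A. Scenario i): Random or orthogonal templates

We work on $(\mathrm{Sym}^n\mathbb C^d)^{\otimes m}\otimes\mathbb C^d$, with normalized trace $\tau$. Let $\Pi_i$ project onto the symmetric subspace of $A_iX$. The average of $|\Omega\psi_i\rangle\langle\Omega\psi_i|$ is $\Pi_i/\mathrm{Tr}\,\Pi_i$. By Schur's lemma, the normalized partial traces of $\Pi_i$ over $X$ and over $A_i$ both equal $1/D$, where

$$D=\frac{d(n+1)}{d+n}.$$

In particular $\tau(\Pi_i\Pi_j)=D^{-2}$ for $i\ne j$. With $y=m/D$ we have

$$Q_n(d)=\frac1y\max_M\sum_i\tau(M_i\Pi_i). \tag{6}$$

Put $Y=\sum_i\Pi_i$. By Jensen's inequality, the square-root measurement $Y^{-1/2}\Pi_iY^{-1/2}$ succeeds with probability at least

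$$\big[D\tau(\Pi_iY^{-1/2})\big]^2\ge\big[D\tau(\Pi_iY)\big]^{-1}.$$

Together with $\tau(M_i\Pi_i)\le\tau(M_i)$, this gives

$$\frac{D}{D+m-1}\le Q_n(d)\le\min\Big\{1,\frac Dm\Big\}. \tag{7}$$

Now let $m\to\infty$ while $y$ converges in $(0,\infty)$. Fix $\varepsilon>0$ and set

$$K=(Y+\varepsilon)^{1/2},\qquad \beta=\frac1y\int\frac{\lambda\,d\nu_y}{\sqrt{\lambda+\varepsilon}},\qquad \|Z\|_i^2=D\tau(\Pi_iZ^\dagger Z\Pi_i).$$

Appendix A shows that

$$\big\|\Pi_i(K^{-1}-\beta)\big\|_i\to0,\qquad \tau(K)-\int\sqrt{\lambda+\varepsilon}\,d\nu_y\to0. \tag{8}$$

The operators $K^{-1}\Pi_iK^{-1}$ sum to at most $1$, and they succeed with probability $\|\Pi_iK^{-1}\|_i^2=\beta^2+o(1)$.

Conversely, take any POVM and let $S=\sum_i\tau(M_i\Pi_i)$. Write the $i$-th term as the inner product of $K^{1/2}M_i^{1/2}$ and $K^{-1/2}\Pi_iM_i^{1/2}$. Cauchy–Schwarz and (8) give

$$S^2\le\tau(K)\sum_i\tau(M_i\Pi_iK^{-1}\Pi_i)\le\tau(K)\,(\beta S+o(1)).$$

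As $\varepsilon\to0$, we have $\beta\to\sqrt{F(y)}$ and $\int\sqrt{\lambda+\varepsilon}\,d\nu_y\to y\sqrt{F(y)}$. Hence $Q_n(d)-F(y)\to0$.

Passing to the limit in (7) shows that $F$, like $Q_n(d)$, lies between $1/(1+y)$ and $\min\{1,1/y\}$. The ratio of these bounds tends to one when $y\to0$ or $y\to\infty$. Arguing along subsequences, we obtain the following.

**Result 1.** *The bounds (7) hold for all $m,n,d$. As $m\to\infty$, uniformly in $n$ and $d$,*

$$Q_n(d)=(1+o(1))\,F(m/D). \tag{9}$$

*Both statements include orthogonal templates, for which $d=\infty$ and $D=n+1$.*

When $n\to\infty$ we have $D\to d$, and (10) below shows that $Q_n(d)\to\mathbb E_dP_\infty(G)$. For many random templates, having only $n$ copies thus has the same effect as reducing the dimension from $d$ to $D$.

### B. Scenario ii): Least favourable overlaps

The upper bound on the excess error follows directly from dimension independence. Realize $G$ in $\mathbb C^m$. There is a measurement on $n$ copies of a vector in $\mathbb C^m$ whose estimate has mean fidelity $(n+1)/(n+m)$ for every input [15]. Apply it to each $A_j$, and then measure $X$ optimally for the estimated templates.

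Let $\Delta$ be the trace distance between a template and its estimate, averaged over the $m$ templates. The success probability of any POVM on $X$ differs by at most $\Delta$ between the true and the estimated list. The strategy therefore loses at most $2\,\mathbb E\Delta\le2\sqrt{(m-1)/(n+m)}$. Its unitary average is a machine with the same guarantee in every dimension.

For the converse, put $k=\lfloor m/2\rfloor$ and $\eta=\min\{1/2,\,k/(64n)\}$. Take orthonormal vectors $u_1,v_1,\dots,u_k,v_k$ and the templates

$$\sqrt{1-\eta}\,u_j\pm\sqrt\eta\,v_j .$$

If $m$ is odd, add one template orthogonal to all of these. Measuring in the basis $(u_j\pm v_j)/\sqrt2$ shows that

$$mP_\infty(G)\ge m-k+2k\sqrt{\eta(1-\eta)}.$$

For a machine with elements $M_{j\pm}$, expanding (1) gives

$$mP(M,G)\le m-k+2\sqrt{\eta(1-\eta)}\sum_jI_j,\qquad I_j=|\langle\Omega u_j|M_{j+}-M_{j-}|\Omega v_j\rangle|.$$

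Note that $\langle v_j|\Gamma|v_j\rangle=2n\eta\le k/32$. We show that $\sum_jI_j^2\le k/2$, distinguishing two cases.

- If $k\ge16$, use $I_j^2\le\langle\Omega v_j|M_{j+}+M_{j-}|\Omega v_j\rangle$. By (4), $\sum_jI_j^2\le1+\ln k+k/16\le k/2$.
- If $k<16$, use that $M_{j\pm}$ commute with $\hat N_{v_j}$ and that $\Omega v_j$ is supported where $\hat N_{v_j}\ge1$. Then $I_j^2\le\langle\Omega u_j|\hat N_{v_j}|\Omega u_j\rangle=2n\eta\le1/2$.

The excess error is thus at least $(2k/m)(1-2^{-1/2})\sqrt{\eta(1-\eta)}$. Since $k\ge m/3$, we arrive at the following.

**Result 2.** *For all $m,n$, one machine $M$ satisfies, for every $G$,*

$$P_\infty(G)-P(M,G)\le2\sqrt{\frac{m-1}{n+m}}. \tag{10}$$

*For all $m,n$ there is a $G$ such that*

$$P_\infty(G)-P_n(G)\ge\tfrac1{101}\min\big\{1,\sqrt{m/n}\big\}. \tag{11}$$

A small worst-case excess error $\epsilon$ therefore takes $\Theta(m/\epsilon^2)$ copies of each template, with or without knowledge of $G$, and however large the dimension is.

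### C. Scenario iii): Most favourable overlaps

Orthogonal templates give at most $(n+1)/m$, but other templates can do better. Repeat each of $r$ orthonormal vectors at least $k=\lfloor m/r\rfloor$ times. A machine that knows $G$ can pool $nk$ copies of each vector, identify the vector in $X$, and output one of its labels. By (7) it succeeds with probability at least

$$\frac rm\cdot\frac{nk+1}{nk+r}.$$

For $n\le m$ choose $r=\lceil\sqrt N\rceil$. Then $nk\ge r/8$, and the success probability is at least $\frac19\sqrt{n/m}$. For $n\ge m$, orthogonal templates give at least $1/2$.

No Gram matrix improves on this order. Split each $\psi_i$ according to whether the eigenvalues of $\Gamma$ exceed $\sqrt N$. The first components lie in a subspace of dimension at most $\sqrt N$, so (5) applies. To the second components we apply (4) with $\sigma=\sqrt N$. Since $1+\ln m\le1.22\sqrt N$,

$$\sqrt{mP_n(G)}\le N^{1/4}+\big(1+\ln m+2\sqrt N\big)^{1/2}\le\big(8\sqrt N\big)^{1/2}.$$

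Appendix B refines this argument to obtain the best constant when $n$ is proportional to $m$. To see that this constant is attained, let $m/n\to k^2$ for an integer $k$, and take $r=\lfloor m/k\rfloor$ above. Then $r/(nk+1)\to1$, and by (9) the success probability tends to $F(1)/k$.

**Result 3.** *For all $m,n$,*

$$\tfrac19\min\big\{1,\sqrt{n/m}\big\}\le\max_GP_n(G)\le8\sqrt{n/m}. \tag{12}$$

*If $m\to\infty$ and $m/n\to y\in(0,\infty)$, then*

$$\limsup\,\max_GP_n(G)\le\frac{64}{9\pi^2\sqrt y}. \tag{13}$$

*When $y$ is a perfect square, $\max_GP_n(G)$ converges to this value.*

In particular, orthogonal templates are asymptotically the easiest at $n=m$. At $m=4n$ they are not: they give at most $1/4+o(1)$, while the optimum is about $0.36$.

### D. Compatibility between optimal machines

For $m=2$, one machine is optimal for every overlap [6]. We first show that this fails for all $m\ge3$ and all $n$.

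Take qubit templates $\psi_1=\dots=\psi_{m-1}=u$ and $\psi_m=v$, with $|\langle u|v\rangle|^2=c<1$. Put $a=(m-1)n$ and $b=n$. Then

$$mP(M,G)=\langle\Omega u|1-M_m|\Omega u\rangle+\langle\Omega v|M_m|\Omega v\rangle.$$

An optimal $M_m$ is therefore a Helstrom test between the unitary averages of $\Omega u$ and $\Omega v$.

Consider the sector of total spin $(N-1)/2$. Its multiplicity space consists of the vectors in $\mathbb C^{N+1}$ whose entries sum to zero. The two averaged states restrict to this space as $p_u|e_u\rangle\langle e_u|$ and $p_v|e_v\rangle\langle e_v|$. Here $e_u$ and $e_v$ are the centred and normalized indicator vectors of $A_m$ and $A_mX$. They do not depend on $c$, and

$$|\langle e_u|e_v\rangle|^2=\frac{ab}{(a+1)(b+1)}\in(0,1).$$

On their span, an optimal $M_m$ must compress to the projector onto the positive eigenvector of $p_v|e_v\rangle\langle e_v|-p_u|e_u\rangle\langle e_u|$. The two rank-one projectors do not commute, so different ratios $p_v/p_u$ give different eigenvectors.

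For $u^{\otimes a'}\otimes v^{\otimes b'}$ with $a'+b'=N+1$, the weight of this sector is $N/\binom{N+1}{b'}$ at $c=0$. As $c\to1$ it is asymptotic to $(1-c)a'b'/(N+1)$. Hence

$$\frac{p_v}{p_u}=\frac{b+1}{a+1}\quad\text{at }c=0,\qquad \frac{p_v}{p_u}\to\frac ab\cdot\frac{b+1}{a+1}\quad\text{as }c\to1.$$

These values differ because $a>b$. No machine is optimal for all $c$.

The loss can be large. Appendix C shows that there is an absolute constant $c_0\in(0,1)$ such that

$$P_n(G)\ge\frac1{4\|G\|}\qquad\text{whenever }(\operatorname{rank}G)^2\le c_0N. \tag{14}$$

Take $n\le m$ and Haar-random templates in dimension $d=\lfloor\sqrt{c_0N}\rfloor\ge1$. The norm bound for matrices with independent sub-Gaussian columns gives $\mathbb E_d\|G\|\le Cm/d$ for $d\le m$, with $C$ absolute [16]. Combining this with (14), Jensen's inequality and (7), we get the following.

**Result 4.** *A machine that is optimal for all $G$ exists if and only if $m=2$. Moreover, there is an absolute constant $c_1>0$ such that, for $n\le m$, $N\ge1/c_0$ and $d=\lfloor\sqrt{c_0N}\rfloor$,*

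$$\mathbb E_d\,P_n(G)\ge c_1\sqrt{\frac nm},\qquad\text{whereas}\qquad Q_n(d)\le\frac{n+1}m. \tag{15}$$

By (12), the first bound has the largest order possible. When $n/m$ is a sufficiently small constant, the gap between the two probabilities stays bounded away from zero as $m\to\infty$.

## IV. Conclusions

Of the two properties found in [6] for a pair of pure templates, dimension independence holds for any number of templates, while the irrelevance of the overlaps is special to two. Knowing the overlaps changes the worst-case sample complexity by at most a constant factor. When data are scarce, however, it lets a machine use the copies of one template to recognize another. The number of labels that can be resolved, $mP$, then grows from order $n$ to order $\sqrt{mn}$, and no further.

We have not determined the limit of $\max_GP_n(G)$ for every ratio $y=m/n$. We conjecture that it equals $F(y)$ for $y\le1$ and $F(1)/\sqrt y$ for $y\ge1$. Result 3 proves this when $y$ is a perfect square, and proves the upper bound for all $y\ge1$.

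## Appendix

### A. Derivation of Eq. (8)

Write $\mathrm{tr}_X$ for the normalized partial trace and $\|Z\|_2^2=\tau(Z^\dagger Z)$. If $Z$ acts only on the training systems, then $\|Z\|_i=\|Z\|_2$.

Suppose instead that $Z$ is Hermitian, does not act on $A_i$, and has $\mathrm{tr}_XZ=0$. Then $Z\,\Omega\psi_i=\psi_i^{\otimes n}\otimes\chi$ for some $\chi$, and

$$\|\Pi_iZ\,\Omega\psi_i\|^2=\frac{\|\chi\|^2+n\|\langle\psi_i|_X\chi\|^2}{n+1}.$$

The Haar second-moment formula gives $\mathbb E_d\|\langle\psi_i|_X\chi\|^2=\tau(Z^2)/(d+1)$. Since $(1+n/d)/(n+1)=1/D$,

$$\|\Pi_iZ\|_i\le\|Z\|\,D^{-1/2}. \tag{16}$$

Fix $t>0$ and define

$$R=(t+Y)^{-1},\quad R_i=(t+Y-\Pi_i)^{-1},\quad g=\mathrm{tr}_XR,\quad g_i=\mathrm{tr}_XR_i.$$

The identity $R_i-R=R\Pi_iR_i$ has two consequences. First, $\|g-g_i\|_2\le t^{-2}D^{-1/2}$. Second, on the range of $\Pi_i$ we have $\Pi_iR\Pi_i=W_i(1+W_i)^{-1}$, where $W_i=\Pi_iR_i\Pi_i$. The operator $g_i$ commutes with $\Pi_i$, so (16) gives

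$$\Big\|\Pi_i\Big(R-\frac{g_i}{1+g_i}\Big)\Big\|_i\le\|\Pi_i(R_i-g_i)\|_i\le t^{-1}D^{-1/2}. \tag{17}$$

The transform $\gamma=\int(t+\lambda)^{-1}d\nu_y$ is the positive root of $h(s)=1-ts-ys/(1+s)$ [14]. Start from

$$\tau\big((\gamma-g)(1-tg)\big)=\sum_i\tau\big((\gamma-g)\Pi_iR\big).$$

In the $i$-th term, replace $g$ by $g_i$, apply (17), and then replace $g_i$ by $g$. Each step costs $O(D^{-3/2})$. For the first step this follows from $\|(g-g_i)\Pi_i\|_2=D^{-1/2}\|g-g_i\|_2$ and $\|\Pi_iR\|_2\le t^{-1}D^{-1/2}$. Summing over $i$ gives

$$\tau\big((\gamma-g)h(g)\big)=O(D^{-1/2}).$$

Since $h'\le-t$, the left side is at least $t\|g-\gamma\|_2^2$. Therefore $\|g-\gamma\|_2\to0$.

It follows that $\tau(R)-\gamma\to0$ for all $t>0$. This is weak convergence of the spectral law of $Y$ to $\nu_y$, and since $\tau(Y)=y$ is bounded it implies the second limit in (8). By (17) we also have $\|\Pi_i(R-\gamma/(1+\gamma))\|_i\to0$, where

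$$\frac\gamma{1+\gamma}=\frac1y\int\frac{\lambda\,d\nu_y}{t+\lambda}.$$

The first limit in (8) now follows by dominated convergence from

$$K^{-1}=\frac1\pi\int_0^\infty t^{-1/2}(t+\varepsilon+Y)^{-1}dt. \tag{18}$$

### B. Derivation of Eq. (13)

Constants $C$ and error terms below may depend on $y$ and on the parameters $\delta,\varepsilon,t$, but not on $G$ or $M$. Put $q=F(1)\sqrt{n/m}$.

**1) Reduction to a spectral band.** Let $e_a$ and $n_a$ be the eigenvectors and eigenvalues of $\Gamma$. Fix $\delta\in(0,1)$, and let $a$ run only over the indices with $\theta_a:=n_a/m\in[\delta,1/\delta]$. There are at most $m$ of them. Split each $\psi_i$ into its components above, below and inside this band. By (4) and (5),

$$\sqrt{mP(M,G)}\le\sqrt{\delta n}+\sqrt{1+\ln m+2\delta m}+\sqrt S,\qquad S=\sum_i\langle\Omega v_i|M_i|\Omega v_i\rangle,$$

for some unit vectors $v_i$ in the band. If the band is empty, $S=0$. Since $\delta$ is arbitrary, it suffices to prove $S/m\le q+o(1)$.

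**2) An extremal inequality.** Given weights $w_a>0$, put $x_a=w_a\theta_a$ and $W=\sum_aw_a/n_a$. There is a probability measure $\mu_w$ on $[0,\infty)$, with mean $\sum_ax_a/n_a$, whose transform $\kappa(t)=\int(t+\lambda)^{-1}d\mu_w$ is the positive solution of

$$t\kappa+\sum_a\frac1{n_a}\,\frac{x_a\kappa}{1+x_a\kappa}=1 \tag{19}$$

for $t>0$ [14]. Rescaling $w$ dilates $\mu_w$. Moreover,

$$\int\ln(t+\lambda)\,d\mu_w=\min_{\kappa>0}\Big[t\kappa-1-\ln\kappa+\sum_a\frac{\ln(1+x_a\kappa)}{n_a}\Big]. \tag{20}$$

Indeed, the bracket is convex in $\ln\kappa$ and is stationary at (19). So both sides have $t$-derivative $\kappa(t)$, and both equal $\ln t+o(1)$ as $t\to\infty$.

We claim that

$$\Big(\int\sqrt\lambda\,d\mu_w\Big)^2\le F(1)\Big(\sum_a\frac{x_a^{2/3}}{n_a}\Big)^{3/2}\le qW. \tag{21}$$

The second inequality is Hölder's, with $\sum_an_a\le N$. For the first, we may rescale so that $\sum_ax_a^{2/3}/n_a=1$. Insert in (20) the transform $\kappa_1$ of $\nu_1$, which satisfies $t\kappa_1(1+\kappa_1)=1$. Then integrate using

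$$\sqrt\lambda=\frac1{2\pi}\int_0^\infty t^{-1/2}\ln(1+\lambda/t)\,dt. \tag{22}$$

Comparison with (20) for $\nu_1$ itself gives

$$\int\sqrt\lambda\,d\mu_w\le\sqrt{F(1)}-\varphi(1)+\sum_a\frac{\varphi(x_a)}{n_a},$$

where

$$\varphi(x)=\frac1{2\pi}\int_0^\infty\frac{\ln(1+x\kappa_1)}{\sqrt t}\,dt=\frac2\pi\int_0^1\frac{x\,ds}{1+(x-1)s^2}.$$

The last form comes from integrating by parts and setting $s^2=\kappa_1/(1+\kappa_1)$.

It remains to check that $\varphi(x)\le\varphi(1)x^{2/3}$. For $x=\cos^{-2}\alpha$ this reads $\sin\alpha\,\cos^{-1/3}\alpha\ge\alpha$. It holds because the left side has derivative $\frac23\cos^{2/3}\alpha+\frac13\cos^{-4/3}\alpha\ge1$. For $x=\cosh^{-2}\alpha$ the same computation applies with hyperbolic functions. These are the classical inequalities of Adamović–Mitrinović and Lazarević [17], and (21) is proved.

**3) Choice of the weights.** Fix $0<\varepsilon<\delta$ and let $\Phi(w)=\int\sqrt{\lambda+\varepsilon}\,d\mu_w$. Choose $w$ to maximize $\Phi-W/2$ subject to $w_a\ge\varepsilon$. A maximum exists by (21). From (20) and (22),

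$$\beta_a:=2n_a\frac{\partial\Phi}{\partial w_a}=\frac{\theta_a}\pi\int_0^\infty\frac{\kappa(t+\varepsilon)}{1+x_a\kappa(t+\varepsilon)}\,\frac{dt}{\sqrt t}. \tag{23}$$

At the maximum $\beta_a\le1$, with equality if $w_a>\varepsilon$. Since $\kappa(t)\le1/t$, we have $\beta_a\le\sqrt{\theta_a/w_a}$. Hence $w_a\in[\varepsilon,1/\delta]$.

Dilation gives

$$\sum_a\frac{w_a\beta_a}{n_a}=\int\frac{\lambda\,d\mu_w}{\sqrt{\lambda+\varepsilon}}\le\Phi,$$

so $W\le\Phi+\varepsilon/\delta$. By (21), $\Phi\le\sqrt\varepsilon+(q+W)/2$. Combining the two,

$$\Phi\le q+2\sqrt\varepsilon+\varepsilon/\delta. \tag{24}$$

**4) Resolvent estimates.** In the sector with one $f$, define $Y=m^{-1}\sum_aw_aL_{e_a}^\dagger L_{e_a}$. We show that for fixed $t>0$, uniformly over unit vectors $v$ in the band,

$$\Big\|\Big(\frac1mL_v(t+Y)^{-1}L_v^\dagger-\sum_a\frac{|\langle e_a|v\rangle|^2\theta_a\kappa(t)}{1+x_a\kappa(t)}\Big)\Omega v\Big\|\to0, \tag{25}$$

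$$\langle\Omega f|(t+Y)^{-1}|\Omega f\rangle-\kappa(t)\to0. \tag{26}$$

Introduce an auxiliary space with orthonormal basis $|a\rangle$, and put $T=m^{-1/2}\sum_a\sqrt{w_a}\,L_{e_a}\otimes|a\rangle$. Then $Y=T^\dagger T$ and

$$TT^\dagger=\sum_bT_bT_b^\dagger,\qquad T_b=m^{-1/2}\sum_a\sqrt{w_a}\,|e_a\rangle_b\,|a\rangle.$$

Define

$$R=(t+TT^\dagger)^{-1},\qquad R_b=(t+TT^\dagger-T_bT_b^\dagger)^{-1},$$

$$g=\frac1m\sum_aw_a\langle a|R|a\rangle,\qquad g_b=\frac1m\sum_aw_a\langle a|R_b|a\rangle=T_b^\dagger R_bT_b.$$

The resolvent identity gives

$$R_b-R=R_bT_bT_b^\dagger R,\qquad T_b^\dagger R=(1+g_b)^{-1}T_b^\dagger R_b. \tag{27}$$

We also have $\|T_b\|\le C$ and $\sum_b\|T_b^\dagger R\chi\|^2\le\|\chi\|^2/t$ for all $\chi$.

Call an operator $H$ *stable* if there are operators $H_b$, not acting on system $b$, such that

$$\|H\|,\|H_b\|\le C,\qquad\sum_b\|(H-H_b)\chi\|^2\le C\|\chi\|^2\quad\text{for all }\chi.$$

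By (27), $R$ is stable. So are its matrix elements $\langle u|R|u'\rangle$ between bounded auxiliary vectors, and so are $g$ and $(1+g)^{-1}$. Sums and products of stable operators are stable.

Write $\xi=\Omega v=\bigotimes_b\phi_b$, and set $z_b=m^{-1/2}\sum_a\sqrt{w_a}\langle\phi_b|e_a\rangle|a\rangle$. Then

$$\|z_b\|\le Cm^{-1/2},\qquad\sum_b|z_b\rangle\langle z_b|=\mathbf x+O(1/m),\qquad\mathbf x=\mathrm{diag}(x_a).$$

Let $H$ be a stable operator on the $N+1$ systems, and let $u,u'$ be auxiliary unit vectors. We have

$$\langle H\xi\otimes u|1-tR|\xi\otimes u'\rangle=\sum_b\big\langle T_b^\dagger(H\xi\otimes u)\big|T_b^\dagger R(\xi\otimes u')\big\rangle.$$

Since $\|T_b^\dagger(\chi\otimes u)\|\le Cm^{-1/2}\|\chi\|$, replacing $H$ by $H_b$ on the right costs $O(m^{-1/2})$ in total, by Cauchy–Schwarz. By (27), the $b$-th term then becomes

$$\langle u|z_b\rangle\,\big\langle(1+g_b)^{-1}H_b\,\xi\,\big|\,\langle z_b|R_b|u'\rangle\,\xi\big\rangle.$$

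Removing the subscripts from $g_b,H_b,R_b$ again costs $O(m^{-1/2})$ in total. This uses stability, $\|z_b\|\le Cm^{-1/2}$ and $\sum_b|\langle u|z_b\rangle|^2\le C$. We conclude that

$$\big\langle H\xi\big|\langle u|Z|u'\rangle\xi\big\rangle=O(m^{-1/2}),\qquad Z=1-\big(t+(1+g)^{-1}\mathbf x\big)R.$$

The operator $\langle u|Z|u'\rangle$ is itself stable. Taking it as $H$ gives $\|\langle u|Z|u'\rangle\xi\|=O(m^{-1/4})$.

Now multiply $Z$ on the left by

$$\big(t+(1+g)^{-1}\mathbf x\big)^{-1}=\sum_{j\ge0}\frac{1+g}{(t(1+g)+\delta^{-2})^{j+1}}\otimes(\delta^{-2}-\mathbf x)^j.$$

The norms of the terms decay geometrically, so the last estimate can be applied term by term. With $\hat\kappa=[t(1+g)]^{-1}$ we obtain, in norm,

$$\langle u|tR|u'\rangle\,\xi=\langle u|(1+\mathbf x\hat\kappa)^{-1}|u'\rangle\,\xi+o(1). \tag{28}$$

Take $u=u'=|a\rangle$, sum with weights $w_a/m=x_a/n_a$, and multiply by $\hat\kappa$. This shows that $\hat\kappa$ satisfies (19) on $\xi$ up to $o(1)$. The left side of (19) has slope at least $t$ in $\kappa$, so $\|(\hat\kappa-\kappa(t))\xi\|\to0$. We may therefore replace $\hat\kappa$ by $\kappa(t)$ in (28).

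For $u=\sum_aw_a^{-1/2}\langle v|e_a\rangle|a\rangle$, which has norm at most $\varepsilon^{-1/2}$, we have

$$m^{-1}L_v(t+Y)^{-1}L_v^\dagger=\langle u|1-tR|u\rangle.$$

This proves (25). Next, $(t+Y)^{-1}=(1-T^\dagger RT)/t$. By (27), its block with $f$ in position $X$ is $[t(1+g_X)]^{-1}$. This is the operator $\hat\kappa$ for the training systems alone, and the same argument with $\xi=\Omega$ proves (26).

**5) Conclusion.** Let $K=(Y+\varepsilon)^{1/2}$ and $B_i=m^{-1}L_{v_i}K^{-1}L_{v_i}^\dagger$. Both commute with permutations. Since $\Omega v_i=L_{v_i}\Omega f$, the $i$-th term of $S$ is the inner product of $K^{-1/2}L_{v_i}^\dagger M_i^{1/2}\Omega v_i$ and $K^{1/2}M_i^{1/2}\Omega f$. Cauchy–Schwarz gives

$$S^2\le m\,\langle\Omega f|K|\Omega f\rangle\sum_i\langle\Omega v_i|M_iB_i|\Omega v_i\rangle.$$

We use (18), together with the same formula multiplied by $Y+\varepsilon$ to represent $K$. The expectations $\langle\Omega v_i|\hat N_{v_i}|\Omega v_i\rangle/m$ and $\langle\Omega f|Y|\Omega f\rangle$ are bounded. All integrands are therefore at most $Ct^{-1/2}(1+t)^{-1}$, and dominated convergence applies.

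By (26), $\langle\Omega f|K|\Omega f\rangle=\Phi+o(1)$. By (25), (23) and $\beta_a\le1$, the last sum is at most $S+o(m)$. Hence $S/m\le\Phi+o(1)$. Inserting (24) and letting $\varepsilon\to0$ proves (13).

### C. Derivation of Eq. (14)

Realize $G$ by known vectors $\psi_j\in\mathbb C^r$, with $r=\operatorname{rank}G$. The machine receives copies of $U\psi_j$ for an unknown unitary $U$. Measure every training system with the uniform POVM $r|\phi\rangle\langle\phi|\,d\phi$. Let $\phi_b$ be the outcome on system $b$, and let $j(b)$ be its label. For a unitary $V$ define

$$s(V)=\frac{r+1}N\sum_b|\langle\phi_b|V\psi_{j(b)}\rangle|^2,\qquad \omega(V)=\frac1m\sum_j|\langle V\psi_j|U\psi_j\rangle|^2.$$

Then $\mathbb E\,s(V)=1+\omega(V)$. The variables $(r+1)|\langle\phi_b|V\psi_{j(b)}\rangle|^2$ are independent. By Hölder's inequality and the Haar moment formula, their $p$-th moments are at most $(p+1)!$. Bernstein's inequality [16] then bounds the probability of $|s(V)-\mathbb E\,s(V)|>1/8$ by $2e^{-c_2N}$, with $c_2>0$ absolute.

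Take a $1/4$-net of the unitary group in operator norm, with at most $81^{r^2}$ points. It contains a point with $\omega\ge15/16$. If $r^2\le c_0N$ and $c_0$ is small enough, a union bound shows that all deviations on the net are at most $1/8$ with probability at least $1/2$. In that event, the maximizer $V$ of $s$ over the net has $\omega(V)\ge1/2$.

Finally, the operators $V|\psi_i\rangle\langle\psi_i|V^\dagger/\|G\|$ sum to at most $1$, and they identify $X$ with probability $\omega(V)/\|G\|$. This proves (14).
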